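# Shared ICA with Short Recordings: Exact Recovery from One More Sample than Sensors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study shared response modeling when subjects are numerous and recordings are short. In Shared ICA (ShICA), each subject has its own mixing matrix and noise levels, and existing theory identifies the model from infinitely long recordings. We keep the number $n$ of samples fixed and let the number $m$ of subjects grow, so that no mixing matrix can be learned. We prove that the individual shared time courses can still be recovered exactly in this limit, and we find the threshold. With $v$ sensors and diverse noise levels, recovery is impossible for $n\le v$, holds for almost every response for $n=v+1$, and holds for every response for $n\ge v+2$. The components may be any linearly independent signals: statistical independence, non-Gaussianity and stationarity play no role. Their number and the temporal covariance of the noise may be unknown. For white noise and $n\ge v+2$, the squared error is $O(1/m)$. Finally, for well-conditioned problems with $n\ge Cv$, we give a polynomial-time algorithm that matches, up to a dimension-free constant, an oracle that knows every mixing matrix and noise level.

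## 1 Introduction

Multi-subject neuroimaging studies present the same stimulus to many people in order to find the responses they have in common. Such a study can grow in two ways. Recordings can be made longer, but an evoked response or a scanning session has a limited duration. Alternatively, subjects can be added: the MEG cohort analysed in [1] has 496 of them.

The Shared ICA (ShICA) model of Richard et al. [1] describes these data as subject-specific linear mixtures of shared components and Gaussian noise. It is identifiable when the components are independent and the Gaussian ones have diverse noise levels. Like the results for related models [2, 3, 4], this theorem concerns the distribution of one time sample. It describes infinitely long recordings from a fixed group.

It does not say what is gained by adding subjects, and there are two reasons to expect an error floor. First, a subject with $v$ sensors and $n$ samples brings $v^2$ new mixing parameters and only $vn$ numbers. This is the incidental parameter problem of Neyman and Scott [5], in which maximum likelihood is often inconsistent. Second, $n$ samples of independent sources have empirical correlations of order $n^{-1/2}$, and these are the same for every subject. A method that returns uncorrelated components therefore keeps an error however many subjects it sees.

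We show that no floor is unavoidable once $n>v$. Under a noise diversity condition, which is also necessary, the picture is the following.

| Samples per subject | Recovery of the shared time courses from $m$ subjects |
|---|---|
| $n\le v$ | No estimator is consistent uniformly over the mixing matrices |
| $n=v+1$ | Consistent for almost every response |
| $n\ge v+2$ | Consistent for every response, with squared error $O(1/m)$ for white noise |
| $n\ge Cv$, white noise, well conditioned | Polynomial time at the minimax rate $1/m$, uniformly in the dimension |

No statistical assumption is made on the components. There may also be fewer components than sensors, without any subject-wise reduction of dimension. The need for that reduction is the main limitation reported in [1].

Section 2 defines the model and states the identifiability theorem. Section 3 shows what Multiset CCA recovers from short recordings and establishes the threshold for consistent estimation. Section 4 gives the polynomial-time method, ShICA-D, and its optimality. The proofs are in the appendix.

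## 2 ShICA with short recordings: identifiability from row spaces

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. $D_\omega$ is the diagonal matrix with diagonal $\omega$, and $B_J$ is the principal submatrix of $B$ indexed by $J$. For a vector $z$, the expressions $z^2$ and $|z|^2$ are entrywise. Transposition does not conjugate complex entries.

**Model definition.** Subject $i=1,\dots,m$ provides one matrix $X_i\in\mathbb R^{v\times n}$:

$$X_i=A_i\left(\begin{bmatrix}S\\0\end{bmatrix}+\Sigma_i^{1/2}G_iK^{1/2}\right),\qquad \Sigma_i^{-1}=\operatorname{diag}(\omega_{i1},\dots,\omega_{ip},1,\dots,1).\tag{1}$$

- The shared response $S\in\mathbb R^{p\times n}$ is any matrix of rank $p$, with $2\le p\le v$. Its rows $s_1,\dots,s_p$ are the shared components.
- The mixing matrices $A_i\in\mathbb R^{v\times v}$ are invertible and otherwise arbitrary.
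- The $G_i$ are independent, with independent standard Gaussian entries. The positive definite matrix $K$ is the temporal covariance of the noise.
- The noise precisions $\omega_i$ are i.i.d., independent of the $G_i$, with an unknown law $\mu$ of compact support in $(0,\infty)^p$.

For $p=v$ and $K=I$, this is ShICA conditioned on the realized components, with the noise levels treated as random effects. For $p<v$, the remaining latent rows are private Gaussian activity of arbitrary strength.

The order and scale of the components cannot be determined, so we use the loss

$$\ell(\hat S,S)=\min_\pi\frac1p\sum_{j=1}^p\sin^2\angle(\hat s_{\pi(j)},s_j),$$

where $\pi$ ranges over permutations. We set $\ell=1$ if the numbers of rows differ. Note that $\sqrt\ell$ satisfies the triangle inequality.

**Identifiability.** Each subject is observed once, so the law of $X_i$ is not accessible. For $n>v$, what can be pooled across subjects is the projector onto the row space,

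$$P_i=X_i^\top(X_iX_i^\top)^{-1}X_i,$$

which does not depend on $A_i$. The $P_i$ are i.i.d., with a law $\mathbb P_\Theta$ determined by $\Theta=(S,K,\mu)$.

**Assumption 1 (Noise diversity).** For all $j\ne k$, the ratio $\omega_j/\omega_k$ is not $\mu$-almost surely constant.

**Theorem 1 (Identifiability).** *Let $\mu$ satisfy Assumption 1 and let $K$ be given. Suppose that either*

- *$n\ge v+2$, or*
- *$n=v+1$ and $S$ lies outside a Lebesgue null set that depends only on $(K,\mu)$.*

*Let $\Theta'=(S',K',\mu')$ be any parameter of model (1), with any number $p'$ of components, such that $\mathbb P_{\Theta'}=\mathbb P_\Theta$. Then $p'=p$, $K'$ is proportional to $K$, and $S'$ equals $S$ up to the order and scale of its rows.*

The proof is in Appendix A.1. The null set is almost surely avoided whenever the components are drawn from a distribution with a density.

Assumption 1 is necessary. If $\omega_j/\omega_k$ is constant, we can rescale $s_j$ so that the ratio is one, and any rotation of $(s_j,s_k)$ is then absorbed by the $A_i$. The condition of [1] only asks that the noise profiles differ. We need them to be non-proportional because the components are not assumed to be uncorrelated.

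The idea of the proof is as follows. For $K=I$, the density of $P_i$ is a mixture of terms with exponential factor $\exp(-\frac12\sum_j\omega_jT_{jj})$, where $T=S(I-P_i)S^\top$. We continue it to complex subspaces. When $n=v+2$, there are complex directions along which $T$ grows while its diagonal stays zero. The density grows polynomially along them, whereas a wrong basis of components would force exponential growth. When $n=v+1$, the matrix $T$ has rank one and no such direction exists. We then compare exponential growth rates through a maximum principle.

## 3 Estimation from a fixed number of samples

### 3.1 The shared subspace from Multiset CCA

With sample covariances, the version of Multiset CCA used in [1] solves $X_i\sum_jX_j^\top u_j=\lambda X_iX_i^\top u_i$ for all $i$. The time course $y=\sum_jX_j^\top u_j$ then satisfies $\sum_iP_iy=\lambda y$. So Multiset CCA computes the leading eigenvectors of the average of the $P_i$.

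**Proposition 1.** *Let $K=I$ and $n>v$. Then $\mathbb E P_i=\pi_0I+\Psi$, where $\pi_0\le v/n$ and $\Psi$ is positive semidefinite with range exactly the row space of $S$.*

The proof is in Appendix A.4. Multiset CCA is thus consistent for the span of the components, at any noise level. The difficulty is to find the components inside that span.

### 3.2 The threshold for consistent estimation

We use a minimum distance estimator. Let $I$ range over the set $\{1,\dots,n\}$ and its subsets of size $v+2$. Let $\mathbb P^I_\Theta$ be the law of the row space of the columns of $X_i$ indexed by $I$. It is a measure on a Grassmannian. Define

$$d(\Theta,\Theta')=\sum_I\|\mathbb P^I_\Theta-\mathbb P^I_{\Theta'}\|_{H^{-\alpha}},$$

where the Sobolev order $\alpha$ exceeds half the dimension of these Grassmannians. Define $d_m(\Theta')$ in the same way, with the empirical laws in place of the $\mathbb P_\Theta^I$.

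For $r=1,2,\dots$, let $\mathcal C_r$ be the compact set of parameters such that

- $2\le p\le v$, the rows of $S$ have norm one, and $SS^\top\succeq I/r$;
- $I/r\preceq K\preceq rI$;
- $\mu$ is supported in $[1/r,r]^p$.

Take the first $r$ for which $\min_{\mathcal C_r}d_m\le m^{-1/4}$, and let $\hat S$ be the response of a minimizer. If there is no such $r$, the output is arbitrary. If $K$ is known, we whiten the data and fix $K=I$ in $\mathcal C_r$.

**Theorem 2 (Sharp threshold).**

*(a) Under the hypotheses of Theorem 1, $\ell(\hat S,S)\to0$ in probability as $m\to\infty$, uniformly over the mixing matrices.*

*(b) If $K$ is known, $n\ge v+2$ and Assumption 1 holds, then $\ell(\hat S,S)=O_P(1/m)$ for every $S$.*

*(c) Let $n\le v$, and let $S$ and $S'$ differ only in their last row. For all $m$, $K$, $\mu$ and every estimator $\tilde S$ based on $X_1,\dots,X_m$,*

$$\max_{S_0\in\{S,S'\}}\ \sup_{A_1,\dots,A_m}\ \Pr\nolimits_{S_0}\left(\ell(\tilde S,S_0)\ge\tfrac14\ell(S,S')\right)\ge\tfrac12 .$$

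The proof is in Appendix A.2. Part (c) covers all estimators, including those that use more than the row spaces. Part (b) shows that the identification is stable, although it was obtained by analytic continuation. It rests on moment conditions that hold exactly for every value of the incidental parameters.

## 4 ShICA-D: debiased joint diagonalization at the oracle rate

The estimator of Section 3 is not computationally efficient, and its constants depend on the dimension. We now remove both defects when $n$ is a large enough multiple of $v$. Write $\bar\omega_j=\mathbb E\omega_j$ and $\Delta_{jk}=\mathbb E(\omega_j/\bar\omega_j-\omega_k/\bar\omega_k)^2$.

**Assumption 2 (Conditioning).** $K=I$, and for some $\kappa\ge2$ the eigenvalues of $SS^\top/n$ lie in $[1/\kappa,\kappa]$, $\mu$ is supported in $[1/\kappa,\kappa]^p$, and $\Delta_{jk}\ge1/\kappa$ for $j\ne k$.

The method follows the plan of ShICA-J [1]: Multiset CCA, then joint diagonalization. However, it never estimates an unmixing matrix. The time directions orthogonal to the shared subspace contain only noise, and they yield a nearly unbiased estimate of $S^\top D_{\omega_i}S/n$ for each subject. These estimates remain noisy as $m$ grows, so we diagonalize them jointly through their debiased second moment.

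> **Algorithm 1: ShICA-D**
>
> **Input:** $X_1,\dots,X_m$ and $p$.
>
> 1. Let $\hat V\in\mathbb R^{n\times p}$ contain the leading eigenvectors of $\sum_{i\le m/2}P_i$. Put $N=\lfloor(n-p)/2\rfloor$, and choose $V_1,V_2\in\mathbb R^{n\times N}$ so that $[\hat V,V_1,V_2]$ has orthonormal columns.
> 2. For $i>m/2$ and $a=1,2$, compute
> $$H_{ia}=\tfrac1n\left[(N-v-1)(X_i\hat V)^\top(X_iV_aV_a^\top X_i^\top)^{-1}X_i\hat V-vI_p\right].$$
> 3. With averages over $i>m/2$, put $\hat\Omega=\operatorname{avg}H_{i1}$ and $\hat C=\hat\Omega+\frac v{2n}I$. For symmetric $p\times p$ matrices $Z$, define
> $$\hat{\mathcal T}(Z)=\tfrac12\operatorname{avg}(H_{i1}ZH_{i2}+H_{i2}ZH_{i1})-\tfrac1n\left[Z\hat C+\hat CZ+\operatorname{tr}(Z)\hat C+\operatorname{tr}(\hat CZ)I\right].$$
> 4. Put $\hat R=\hat\Omega^{-1/2}$, $\hat{\mathcal M}(Z)=\hat R\,\hat{\mathcal T}(\hat RZ\hat R)\,\hat R$ and
> $$\hat{\mathcal L}(Z)=\hat{\mathcal M}(I)Z+Z\hat{\mathcal M}(I)-2\hat{\mathcal M}(Z).$$
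> Let $\hat\Pi$ be the projector onto the $p$ lowest eigenvectors of $\hat{\mathcal L}$.
> 5. Decompose $\hat\Pi$, seen as a 4-tensor, into unit vectors $\hat q_1,\dots,\hat q_p$ with the algorithm of [18]. Repeat $\lceil\log_2m\rceil$ times: replace each $\hat q_j$ by the leading eigenvector of $\hat\Pi(\hat q_j\hat q_j^\top)$.
>
> **Return:** $\hat s_j=\hat V\hat\Omega^{1/2}\hat q_j$ for $j=1,\dots,p$.

**Theorem 3 (Oracle rate).** *There are constants $C,c>0$, depending only on $\kappa$, such that the following holds for $n\ge Cv$.*

*(a) ShICA-D runs in polynomial time. Under Assumption 2, if $\gamma\in(0,1)$ and $m\ge C\gamma^{-1}\log^2n$, then for all mixing matrices, with probability at least $1-\gamma$,*

$$\ell(\hat S,S)\le\frac{C}{\gamma m}.$$

*(b) Let $\mu$ be as in Assumption 2. For every estimator $\tilde S$, even one that is given all the $A_i$ and $\omega_i$, there is an $S$ satisfying Assumption 2 for which $\ell(\tilde S,S)\ge c/m$ with probability at least $1/3$.*

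The proof is in Appendix A.3. Not knowing the $m$ mixing matrices therefore costs only a constant factor, even when they have as many entries as a fixed fraction of the data.

## 5 Related Work

**Group ICA and IVA.** The identifiability results for ShICA [1], MultiView ICA [2], independent vector analysis [3] and models with individual sources [4] are population statements about independent components. To our knowledge, exact recovery of the individual components at a fixed recording length has not been established for any of these models.

**Variance diversity and sample complexity.** Separation from non-proportional variance profiles is classical [10], and some forms of dependence between components are known to be compatible with separation [11, 12]. For single-view ICA, Auddy and Yuan [13] give low-degree evidence that efficient methods need about $p^2$ samples. Bi et al. [14] obtain minimax rates and nearly linear sample sizes for independent Gaussian sources with one mixing matrix common to all environments. Here the mixing changes with every subject, and the components are common. Multiplying estimates from separate blocks of data, as in step 3, is also done in [14]. The operator in step 4 is a debiased version of the commutator operator of Maehara and Murota [17].

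**Shared subspaces.** Recent work [15, 16] analyses the bias and the minimax rates of shared subspace estimation under isotropic sensor noise. Its target is the span of the components, which corresponds to Proposition 1 and to step 1 of Algorithm 1.

**Incidental parameters and shapes.** Treating incidental parameters as draws from an unknown law is due to Kiefer and Wolfowitz [6]. Their approach takes identifiability as a hypothesis, and Theorem 1 supplies it. Moment conditions that eliminate such parameters are the subject of functional differencing [7]. Huang [8] studies incidental parameter bias for an input shared by many channels. The row space is an affine shape, and the density in Lemma 1 is a form of the configuration density of Goodall and Mardia [9]. Lemma 3 is a classical fact of Plancherel–Pólya type [20].

**Limitations.** The noise is Gaussian, with a temporal covariance common to all subjects and components. At $n=v+1$ we do not know whether the exceptional null set is empty, and we give no rate. The rates assume a known $K$. Step 5 of ShICA-D uses semidefinite programming; faster spectral methods exist for this task under a stronger accuracy requirement [19]. The paper is theoretical and reports no experiments.

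## 6 Conclusion and future work

In ShICA, subjects can replace samples. Once there is one more sample than sensors, noise diversity across subjects determines almost every shared response, and one further sample determines all of them. With a constant factor more samples, a polynomial-time method attains the oracle rate. Efficient algorithms close to the threshold, and subject-specific temporal covariances, remain open.

## A Proofs and Lemmas

Let $M=M_\omega\in\mathbb R^{v\times n}$ have $D_\omega^{1/2}SK^{-1/2}$ as its first $p$ rows and zeros below. The row space of $X_i$ is that of $(M_{\omega_i}+G_i)K^{1/2}$. If $L$ has full column rank, the row space of $X_iL$ is a function of $P_i$, and $X_iL$ follows (1) with $SL$ and $L^\top KL$. Primes refer to $\Theta'$. The lemmas are in Appendix A.5.

### A.1 Proof of Theorem 1

**Step 1: the temporal covariance.** This step does not use the rank of $S$. Suppose first that $n=v+1$. By Lemma 1, averaged over $\mu$, the kernel of $M+G$ is spanned by a unit vector $u$ with density $f(uu^\top)$, where $f$ is entire. The kernel of $X_i$ is spanned by $K^{-1/2}u$, whose direction $y$ has density

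$$\Phi(y)=(\det K)^{1/2}(y^\top Ky)^{-n/2}\,f\!\left(\frac{K^{1/2}yy^\top K^{1/2}}{y^\top Ky}\right).$$

This expression is homogeneous of degree $-n$, so $\Phi=\Phi'$ on $\mathbb R^n\setminus\{0\}$. The function $\Phi^2$ is holomorphic on $\mathbb C^n$ outside the quadric $y^\top Ky=0$, and $\Phi'^2$ is holomorphic outside $y^\top K'y=0$. They agree outside the union of the quadrics, which is a connected set.

The quadrics are irreducible because $n\ge3$. If $K'$ were not proportional to $K$, their intersection would have codimension two, and $\Phi^2$ would extend to an entire function by Riemann's second extension theorem. This is impossible, because $\Phi^2$ is unbounded near $0$.

For general $n$, apply this to $X_iL$ for every $L\in\mathbb R^{n\times(v+1)}$ of full rank. It shows that $y^\top K'y/y^\top Ky$ is constant.

**Step 2: the shared subspace.** Absorb this constant into $\mu'$ and multiply the data on the right by $K^{-1/2}$. We may now assume $K=K'=I$. By Proposition 1, the row space of $S$ is the orthogonal complement of the lowest eigenspace of $\mathbb EP_i$. Hence $p'=p$ and $S=RS'$ for an invertible $R$. Put $\Gamma=SS^\top$.

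**Step 3: the case $n\ge v+2$.** Restricting the data to a subspace of $\mathbb R^n$ that contains the rows of $S$, we may take $n=v+2$. Write $I-P=UU^\top$ with $U\in\mathbb R^{n\times2}$, and put $Z=SU$ and $T=ZZ^\top$. By Lemma 1, the density of $P$ is

$$F(T)=\int e^{-\frac12\sum_j\omega_jT_{jj}}\,q_\omega(T)\,d\mu(\omega),\qquad q_\omega(T)=\sum_{J\subset\{1,\dots,p\}}c_J\,\omega^J\det(\Gamma-T)_J,\tag{2}$$

where $c_J>0$ and $\omega^J=\prod_{j\in J}\omega_j$.

Since $n-p\ge2$, the matrix $Z'=S'U$ covers a neighborhood of $0$ in $\mathbb R^{p\times2}$. Both densities are entire, so

$$F(RZ'Z'^\top R^\top)=F'(Z'Z'^\top)\qquad\text{for all }Z'\in\mathbb C^{p\times2}.$$

Fix $j\ne k$ and $\lambda\in\mathbb R$, and take $Z'=\sqrt{\lambda/2}\,[e_j+e_k,\ \mathrm i(e_j-e_k)]$. Then $Z'Z'^\top=\lambda(e_je_k^\top+e_ke_j^\top)$ has zero diagonal, so the right side is a polynomial in $\lambda$.

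On the left, $T=\lambda(xy^\top+yx^\top)$ with $x=Re_j$ and $y=Re_k$, and the exponential factor is $e^{-\lambda x^\top D_\omega y}$. Writing $\langle x,y\rangle_J=x_J^\top\Gamma_J^{-1}y_J$, we have

$$\det(\Gamma-T)_J=\det\Gamma_J\left[(1-\lambda\langle x,y\rangle_J)^2-\lambda^2\langle x,x\rangle_J\langle y,y\rangle_J\right].$$

By Cauchy–Schwarz, the coefficient of $\lambda^2$ is nonpositive for every $J$. It is negative for $J=\{1,\dots,p\}$, since $x$ and $y$ are linearly independent. Thus $q_\omega(T)\le-c\lambda^2$ for large $|\lambda|$, uniformly on the support of $\mu$.

It follows that $\int e^{-\lambda x^\top D_\omega y}d\mu$ grows at most polynomially as $\lambda\to\pm\infty$. So $x^\top D_\omega y=0$ on the support of $\mu$, and $R^\top D_\omega R$ is diagonal there.

Fix $\omega^0$ in the support. Then $R^{-1}D_{\omega^0}^{-1}D_\omega R$ is diagonal, so each column of $R$ is a common eigenvector of the matrices $D_{\omega^0}^{-1}D_\omega$. By Assumption 1, such a vector has only one nonzero entry. Hence $R$ is a scaled permutation matrix.

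**Step 4: the case $n=v+1$.** Rotate the time axis so that the common row space is $\mathbb R^p\times\{0\}$. We regard $S$ and $S'$ as invertible $p\times p$ matrices, and we drop the last column of $M$, which is zero.

*(i) An identified holomorphic function.* The latent data matrix is $[Y,y]$, where $Y=M+G$ is $v\times v$ and $y$ is standard Gaussian. The vector $Y^{-1}y$ is a function of the row space.

Take a unit vector $a\in\mathbb R^p\subset\mathbb R^v$. Let $w$ be a unit normal to $Y(a^\perp)$, with a random sign, and put $\xi=w^\top Ma$. The pair $(w,\omega)$ is independent of $(Ga,y)$, so

$$a^\top Y^{-1}y=\frac{w^\top y}{w^\top Ya}=\frac{\varepsilon_1}{\xi+\varepsilon_2},$$

where $\varepsilon_1,\varepsilon_2$ are independent standard Gaussians, independent of $\xi$. The characteristic functions of $\log|\varepsilon_1|$ and $\varepsilon_2$ do not vanish, and $\xi$ is symmetric. Hence $\mathbb P_\Theta$ determines the law of $\xi$.

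By Lemma 1, given $\omega$, the density of $w$ on the unit sphere is

$$\rho(w;\Xi)=e^{-w^\top\Xi w/2}\,h_{v-1,1}\big((I-ww^\top)\Xi\big),\qquad\Xi=M(I-aa^\top)M^\top .$$

It is entire in $(w,\Xi)$. For $a=x/\|x\|$, we conclude that $\mathbb P_\Theta$ determines

$$\mathcal E(x)=\mathbb E\,e^{\|x\|^2\xi^2}=\iint e^{(w^\top b)^2}\rho\!\left(w;MM^\top-\frac{bb^\top}{x^\top x}\right)dw\,d\mu(\omega),\qquad b=Mx.\tag{3}$$

The right side is holomorphic on the connected set $\{x\in\mathbb C^p:x^\top x\ne0\}$. So $\mathcal E=\mathcal E'$ on this set. Note that $b^\top b=\omega^\top(Sx)^2$.

*(ii) Its growth.* For $\tau\in\mathbb R^p$, let $H(\tau)=\max\{\omega^\top\tau:\omega\in\operatorname{supp}\mu\cup\{0\}\}$. Define

$$\iota(x)=\lim_{\lambda_0\to\infty}\Big(\sup_{\lambda\ge\lambda_0}\lambda^{-1}\log^+|\mathcal E(\sqrt\lambda\,x)|\Big)^*,$$

where $*$ denotes upper semicontinuous regularization. Lemma 2 gives a locally uniform bound on the functions in the supremum, and it yields

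$$0\le\iota(x)\le H(\operatorname{Re}(Sx)^2).$$

So $\iota$ is plurisubharmonic and positively homogeneous of degree two. Being locally bounded, it extends across $x^\top x=0$ with the same properties.

For $t\in\mathbb C^p$, put $g(t)=\max\{\iota(x):(Sx)^2=t\}$. This maximum over the fibers of a finite branched covering is plurisubharmonic. It is positively homogeneous of degree one, and $0\le g(t)\le H(\operatorname{Re}t)$. Define $g'$ from $S'$ and the same $\iota$. By Lemma 3, $g$ and $g'$ are convex on $\mathbb R^p$, and

$$\iota(x)\le g(\operatorname{Re}(Sx)^2),\qquad\iota(x)\le g'(\operatorname{Re}(S'x)^2).\tag{4}$$

*(iii) For almost every $S$, we have $g=H$ on $\mathbb R^p$.* A convex function is differentiable almost everywhere. So $\{H>0\}$ has a countable dense set of points $\tau$ at which $\omega^\top\tau$ has a unique maximizer $\omega^*$ on $\operatorname{supp}\mu$. Fix such a $\tau$ and a vector $z$ with $z^2=\tau$, and put $x=S^{-1}z$. Then $x^\top x=z^\top\Gamma^{-1}z$ is nonzero for almost every $S$.

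The vector $b=(D_\omega^{1/2}z,0)$ does not depend on $S$, and $b^\top b=\omega^\top\tau$. By Lemma 2, the values of $\omega$ outside a small neighborhood of $\omega^*$ contribute at most $Ce^{\lambda(H(\tau)-c)}$ to $\mathcal E(\sqrt\lambda\,x)$, for some $c>0$. The neighborhood contributes

$$\iint e^{\lambda(\omega^\top\tau)w_1^2}\,\rho(O_\omega w;\Xi_\omega)\,dw\,d\mu(\omega),$$

where $\Xi_\omega$ is the second argument of $\rho$ in (3), $O_\omega$ is continuous, and $O_\omega e_1=\hat b:=b/\sqrt{b^\top b}$.

The exponential weight is positive, has total mass $e^{\lambda H(\tau)+o(\lambda)}$, and concentrates at $(\omega,w)=(\omega^*,\pm e_1)$. Since $\rho$ is even in $w$, we get $\iota(x)\ge H(\tau)$ provided that $\rho(\hat b;\Xi_{\omega^*})\ne0$. As $(I-\hat b\hat b^\top)b=0$, this condition reads

$$h_{v-1,1}\Big((I-\hat b\hat b^\top)\big(D_{\omega^*}^{1/2}\Gamma D_{\omega^*}^{1/2}\oplus0\big)\Big)\ne0 .$$

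In the original coordinates, $\Gamma=SK^{-1}S^\top$. The left side is then an entire function of $S$ that equals $1$ at $S=0$, so it vanishes on a null set.

Outside the countable union of these null sets, $g=H$ on a dense subset of $\{H>0\}$. Both functions are continuous and $0\le g\le H$, so $g=H$ on $\mathbb R^p$.

*(iv) Reduction to an orthogonal change of basis.* For real $x$, the integrand in (3) is positive, so $\lambda^{-1}\log\mathcal E(\sqrt\lambda\,x)\to H((Sx)^2)$. Hence $H((Sx)^2)=H'((S'x)^2)$.

The square root of this function is a norm on $\mathbb R^p$. Its isometry group is compact, so it preserves an inner product. The group contains the sign changes of the coordinates $Sx$ and those of the coordinates $S'x$, so the inner product is diagonal in both systems.

Rescale the rows of $S$ and $S'$ accordingly, compensating in $\mu$ and $\mu'$. This preserves $g=H$ and Assumption 1, and it makes $Q=S'S^{-1}$ orthogonal.

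*(v) A maximum principle.* Suppose that $Q$ is not a signed permutation. The bipartite graph of its nonzero entries then has a connected component with column set $J$ and row set $J'$, where $|J|=|J'|\ge2$. Let

$$\mathcal B=\Big\{\tau\in\mathbb R^J:\ \sum_j\tau_j=0,\ \|\tau\|_1\le2\Big\},\qquad D=\max_{\mathcal B}g,$$

and define $\mathcal B'$ and $D'$ from $J'$ and $g'$. For distinct $j,k\in J$, Assumption 1 makes one of $H(\pm(e_j-e_k))$ positive. So $D>0$ by (iii).

Let $\tau\in\mathcal B$ with $\|\tau\|_1=2$. Then $g(\tau)=\iota(x)$ for some $x$ with $Sx=\alpha+\mathrm i\beta$, where $\alpha,\beta$ are real unit vectors with $\alpha^2=\tau_+$ and $\beta^2=\tau_-$. By (4),

$$g(\tau)\le g'(\tau'),\qquad\tau'=(Q\alpha)^2-(Q\beta)^2\in\mathcal B'.\tag{5}$$

Thus $D\le D'$, and by symmetry $D=D'$. By homogeneity, all maximizers have $\ell_1$ norm $2$.

Call a pair $(J_+,J_-)$ *extremal* if it consists of the positive and negative supports of a maximizer. The vectors of norm $2$ in $\mathcal B$ with these supports form a relatively open convex set. The convex function $g$ attains its maximum on this set, so all of these vectors are maximizers.

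Choose one of them generically, so that for every choice of signs in $\alpha$ and $\beta$, the supports of $Q\alpha$ and $Q\beta$ are the full graph neighborhoods $\mathcal N(J_+)$ and $\mathcal N(J_-)$. By (5), $\tau'$ is a maximizer of $g'$. Hence $\|\tau'\|_1=2=\|Q\alpha\|^2+\|Q\beta\|^2$, which forces $Q\alpha$ and $Q\beta$ to have disjoint supports. So $(\mathcal N(J_+),\mathcal N(J_-))$ is extremal for $g'$.

The same argument applies from $g'$ to $g$. Since the component is connected, iterating it gives the extremal pair $(J,J)$, whose two sets are not disjoint. This contradiction shows that $Q$ is a signed permutation. ∎

### A.2 Proof of Theorem 2

**(a)** The map $P\mapsto\delta_P$ is continuous and bounded into the Hilbert space $H^{-\alpha}$. So $d_m(\Theta)=O_P(m^{-1/2})$, and $d$ is continuous on each $\mathcal C_r$, with the weak topology for $\mu$.

Let $r_0$ be the first index for which $\mathcal C_{r_0}$ contains a parameter at distance zero from $\Theta$. The earlier classes are at positive distance, so the estimator selects $r_0$ with probability tending to one. The minimizer $\hat\Theta$ then satisfies

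$$d(\hat\Theta,\Theta)\le2d_m(\Theta)=O_P(m^{-1/2}).\tag{6}$$

Compactness of $\mathcal C_{r_0}$ and Theorem 1 give $\ell(\hat S,S)\to0$. The law of $\hat S$ does not depend on the $A_i$.

**(b)** Take $K=I$. By (a) and (6), it suffices to prove that for all $S'$ near $S$ and all $\mu'$,

$$\min_{\Lambda\text{ diagonal}}\|S'-\Lambda S\|\le C\,d(\Theta',\Theta).\tag{7}$$

*Moment conditions.* Let first $n=v+2$. Let $u_1,u_2$ be a uniformly random orthonormal basis of $\ker P$, and put $z=S'(u_1+\mathrm iu_2)\in\mathbb C^p$. For uniform $P$, the vector $z$ has a density $\nu_{S'}(z)$ that is positive and smooth in $(S',z)$ near $(S,0)$. Indeed, a $p\times2$ block $B$ of a uniform $2$-frame has density proportional to $\det(I-B^\top B)^{(n-p-3)/2}$.

Let $\Pi_{S'}$ be the projector onto the row space of $S'$. For $j\ne k$ and smooth $\chi$ supported in a small fixed neighborhood of $0$, define

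$$\psi_0(P;S')=\Pi_{S'}P(I-\Pi_{S'}),\qquad\psi_{jk\chi}(P;S')=\frac{\chi(|z|^2)\operatorname{Re}\big[(z_j\bar z_k)^3\big]}{\nu_{S'}(z)} .$$

These functions do not depend on the basis $u_1,u_2$, and they are smooth in $(P,S')$.

They have mean zero under $(S',\mu')$ for every $\mu'$. For $\psi_0$ this follows from Proposition 1. For $\psi_{jk\chi}$, use (2) with $T_{ab}=\operatorname{Re}(z_a\bar z_b)$. The exponential factor depends only on $|z|^2$. Since $T$ has rank at most two, $q_\omega$ has degree at most four in $(z,\bar z)$. Integrating over the phases of the $z_a$ therefore gives zero.

*Nondegeneracy.* For each such $\psi$, let $\mathcal G(S_1,S_2)=\mathbb E_{S_1,\mu}\psi(P;S_2)$. It vanishes when $S_1=S_2$, so $\partial_1\mathcal G=-\partial_2\mathcal G$ at $(S,S)$. Let $\dot S$ be a direction annihilated by all these derivatives. We show that $\dot S=ES$ with $E$ diagonal.

For $\psi_0$, Proposition 1 gives $\partial_2\mathcal G=-\Psi\dot\Pi$, where $\dot\Pi$ is the derivative of $\Pi_S$. So $\Pi_S\dot\Pi=0$, and $\dot\Pi=\Pi_S\dot\Pi+\dot\Pi\Pi_S=0$. Hence $\dot S=ES$ for some matrix $E$.

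Along $S_1=(I+\epsilon E)S$, the derivative of (2), as a function of $z=S(u_1+\mathrm iu_2)$, is

$$\int e^{-\omega^\top|z|^2/2}\Big[\dot q_\omega-q_\omega\sum_{a,b}\omega_aE_{ab}\operatorname{Re}(z_a\bar z_b)\Big]d\mu(\omega).$$

The bracket has degree at most six, and $\dot q_\omega$ has degree at most four. Only the monomial $(z_j\bar z_k)^3$ and its conjugate survive integration against $\psi_{jk\chi}$.

Since $\det T_{\{j,k\}}=(\operatorname{Im}z_j\bar z_k)^2$, the coefficient of $(z_j\bar z_k)^2$ in $q_\omega$ is $-\beta_{jk}(\omega)/4$, where

$$\beta_{jk}(\omega)=\sum_{J\supset\{j,k\}}c_J\,\omega^J\det\Gamma_{J\setminus\{j,k\}}>0 .$$

So $\partial_1\mathcal G$ is a positive multiple of

$$\int_{\mathbb R_+^p}\chi(t)\,t_j^3t_k^3\int e^{-\omega^\top t/2}\beta_{jk}(\omega)(\omega_jE_{jk}+\omega_kE_{kj})\,d\mu(\omega)\,dt .$$

This vanishes for all $\chi$. By uniqueness of Laplace transforms, $\omega_jE_{jk}+\omega_kE_{kj}=0$ almost surely. Assumption 1 then gives $E_{jk}=E_{kj}=0$.

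*Conclusion.* The space of directions is finite-dimensional, so finitely many of the functions $\psi$ already force $E$ to be diagonal. Collect them in a vector $\psi$. The map $S'\mapsto\mathcal G(S,S')$ is an immersion at $S$ on the manifold of matrices with the same row norms as $S$. On this manifold, near $S$,

$$\|S'-S\|\le C\|\mathcal G(S,S')\|=C\big\|(\mathbb E_\Theta-\mathbb E_{\Theta'})\psi(P;S')\big\|\le C'd(\Theta',\Theta),$$

because $\psi(\cdot;S')$ is bounded in $H^\alpha$. Row scales can be absorbed into $\mu'$, so this proves (7) for $n=v+2$.

For larger $n$, choose a set $I_0$ of $p$ columns on which $S$ is invertible. Apply the result to every $I\supset I_0$ of size $v+2$. This gives diagonal matrices $\Lambda_I$. Comparing them on the columns $I_0$ shows that they agree up to $O(d(\Theta',\Theta))$. The sets $I$ cover all columns, so (7) follows.

**(c)** Draw the $A_i$ independently as follows. The matrix $A_i$ leaves each latent row $y_j$ with $j\ne p$ unchanged, and replaces $y_p$ by $cy_p+\sum_{j\ne p}a_jy_j$. Here $a\sim\mathcal N(0,\sigma_1^2I)$, $\log|c|\sim\mathcal N(0,\sigma_2^2)$, and $c$ has a random sign, all independently.

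Couple the two models through the same noise, and condition on the latent rows. Since $n\le v$, almost surely

$$y_p'=c_0y_p+\sum_{j\ne p}b_jy_j\qquad\text{for some }b\text{ and some }c_0\ne0 .$$

So passing from $S$ to $S'$ amounts to replacing $(c,a)$ by $(cc_0,a+cb)$. The total variation distance between these pairs tends to zero when $\sigma_1\to\infty$ and then $\sigma_2\to\infty$. By dominated convergence, so does the distance between the two laws of $(X_1,\dots,X_m)$.

The two events $\{\ell(\tilde S,S_0)<\ell(S,S')/4\}$, for $S_0\in\{S,S'\}$, are disjoint. So one of them has probability at most $\frac12+o(1)$ under its own model, on average over the $A_i$. ∎

### A.3 Proof of Theorem 3

We use two published results.

- **(F1)** For independent centered symmetric $d\times d$ random matrices $Z_i$, we have $\mathbb E\|\sum_iZ_i\|^2\le C\log(2d)\sum_i\mathbb E\|Z_i\|^2$ [21].
- **(F2)** Let $q_1,\dots,q_p$ be orthonormal, and let $\Pi$ be the projector onto the span of the $q_jq_j^\top$. Given $\hat\Pi$ with $\|\hat\Pi-\Pi\|\le\epsilon_0$, where $\epsilon_0$ is a small enough constant, a randomized polynomial-time algorithm returns with high probability unit vectors $u_j$ such that $\|u_ju_j^\top-q_jq_j^\top\|_F=O(\sqrt{\epsilon_0})$ for all $j$, up to order.

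Fact (F2) is the general decomposition theorem of [18], applied to the constraints $\|u\|^2=1$ and $\langle uu^\top,\hat\Pi(uu^\top)\rangle\ge1-\epsilon_0$. The $q_j$ satisfy these constraints, which imply $\sum_j\langle q_j,u\rangle^4\ge1-2\epsilon_0$ by a sum-of-squares proof of degree four. The output can be checked against $\hat\Pi$, so $O(\log m)$ repetitions reduce the failure probability to $1/m$.

**(a)** Write $\lesssim$ for inequality up to a constant depending on $\kappa$, and put $\eta=(\gamma m)^{-1/2}$. By the choice of $C$, the quantity $\eta\log n$ is as small as we wish. We use Markov's inequality at most nine times, each time with failure probability $\gamma/10$.

*The subspace.* Let $x$ be a unit vector in the row space of $S$. Given $\omega$, there is a unit vector $c$ with $M^\top c=\sigma x$ and $\sigma^2\ge n/\kappa^2$. The vector $y=(M+G)^\top c\sim\mathcal N(\sigma x,I)$ lies in the row space of the data. By Cauchy–Schwarz,

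$$\mathbb E[x^\top Px\mid\omega]\ge\mathbb E\frac{\langle x,y\rangle^2}{\|y\|^2}\ge\frac{\sigma^2}{\sigma^2+n}\ge\frac1{1+\kappa^2}.$$

As $\pi_0\le v/n$, the matrix $\mathbb EP$ has a gap of constant size after its $p$-th eigenvalue.

Let $\hat P$ be the average of the $P_i$ over $i\le m/2$, and let $V$ be an orthonormal basis of the row space of $S$. We have $\mathbb E\|\hat P-\mathbb EP\|^2\lesssim m^{-1}\log n$ by (F1), and $\mathbb E\|(\hat P-\mathbb EP)V\|_F^2\lesssim p/m$. The Davis–Kahan theorem gives

$$\epsilon^2:=\|(I-\hat V\hat V^\top)V\|^2\lesssim\eta^2\log n\le\eta,\qquad\|(I-\hat V\hat V^\top)V\|_F^2\lesssim p\eta^2.\tag{8}$$

From now on we condition on the first half of the subjects.

*The target operator.* Put $b_j=\hat V^\top s_j/\sqrt n$ and $\Omega=\sum_j\omega_jb_jb_j^\top$. Let $\bar\Omega=\mathbb E\Omega$, $R=\bar\Omega^{-1/2}$ and $\mathcal T(Z)=\mathbb E[\Omega Z\Omega]$. By (8), the eigenvalues of $\bar\Omega$ are bounded above and below. Define $\mathcal M$ and $\mathcal L$ from $R$ and $\mathcal T$ as in step 4.

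The vectors $q_j=\sqrt{\bar\omega_j}\,Rb_j$ are orthonormal, and $R\Omega R=\sum_j(\omega_j/\bar\omega_j)q_jq_j^\top$. Therefore

$$\mathcal L(q_jq_k^\top+q_kq_j^\top)=\Delta_{jk}(q_jq_k^\top+q_kq_j^\top).$$

The kernel of $\mathcal L$ is spanned by the $q_jq_j^\top$, and its other eigenvalues are at least $1/\kappa$. Let $\Pi$ be the projector onto this kernel.

*The moments.* The matrix $H_{ia}$ is unchanged when $X_i$ is replaced by $Y=M+G$. Given $\omega$, the blocks $Y_0=Y\hat V$, $Y_1=YV_1$ and $Y_2=YV_2$ are independent. Moreover $\|MV_a\|^2\lesssim n\epsilon^2$ and $\mathbb E\|Y_0\|^8\lesssim n^4$. Lemma 4(a) gives

$$\mathbb E\|H_{i1}\|^2+\mathbb E\|H_{i1}\|^2\|H_{i2}\|^2\lesssim1,\qquad\mathbb E[H_{ia}\mid Y_0,\omega]=\tfrac1n\big[Y_0^\top(I+E_a)Y_0-vI\big],$$

with $\|E_a\|\lesssim\epsilon^2$. The matrices $H_{i1}$ and $H_{i2}$ are independent given $(Y_0,\omega)$. So Lemma 4(b) gives

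$$\|\mathbb E\hat\Omega-\bar\Omega\|+\|\mathbb E\hat{\mathcal T}-\mathcal T\|\lesssim\epsilon^2\lesssim\eta .$$

Here we used that the correction in step 3 is linear in $\hat C$, with operator norm at most $(2+2p)\|\hat C\|/n$.

Both $\hat\Omega$ and $\hat{\mathcal T}$ are averages of i.i.d. terms whose operator norms have bounded second moments. By (F1),

$$\|\hat\Omega-\bar\Omega\|+\|\hat{\mathcal T}-\mathcal T\|\lesssim\eta\sqrt{\log n}.$$

The same bound follows for $\|\hat{\mathcal L}-\mathcal L\|$ and $\|\hat\Pi-\Pi\|$, so these are smaller than any prescribed constant. Computing variances in Frobenius norm also gives

$$\|\hat\Omega-\bar\Omega\|_F^2+\|(\hat{\mathcal T}-\mathcal T)(R^2)\|_F^2+\sum_j\|(\hat{\mathcal T}-\mathcal T)(Rq_jq_j^\top R)\|_F^2\lesssim p\eta^2.\tag{9}$$

In particular, $\|\hat R-R\|_F^2+\|\hat\Omega^{1/2}-\bar\Omega^{1/2}\|_F^2\lesssim p\eta^2$.

*The error on each component.* With $B=\mathcal T(RZR)$, we have

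$$(\hat{\mathcal M}-\mathcal M)(Z)=\hat R\,\hat{\mathcal T}(\hat RZ\hat R-RZR)\hat R+\hat R\,(\hat{\mathcal T}-\mathcal T)(RZR)\hat R+(\hat RB\hat R-RBR).$$

For $Z=q_jq_j^\top$, the matrix $B$ is a bounded multiple of $R^{-1}q_jq_j^\top R^{-1}$. The first and third terms then have Frobenius norm $\lesssim\|(\hat R-R)q_j\|+\|(\hat R-R)R^{-1}q_j\|$. For $Z=I$, they have Frobenius norm $\lesssim\|\hat R-R\|_F$.

Summing over $j$, and using (9) and $\mathcal L(q_jq_j^\top)=0$, we obtain $\sum_j\|\hat{\mathcal L}(q_jq_j^\top)\|_F^2\lesssim p\eta^2$. On the range of $I-\hat\Pi$, the eigenvalues of $\hat{\mathcal L}$ are at least $1/(2\kappa)$. So the numbers $\eta_j=\|(\hat\Pi-\Pi)(q_jq_j^\top)\|_F$ satisfy $\sum_j\eta_j^2\lesssim p\eta^2$.

*Rounding.* By (F2), step 5 starts from vectors $u$ with $\delta=\sin\angle(u,q_j)\le0.1$. We have

$$\hat\Pi(uu^\top)=\sum_k\langle u,q_k\rangle^2q_kq_k^\top+(\hat\Pi-\Pi)(uu^\top).$$

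The first term has leading eigenvector $q_j$ and a gap of at least $0.98$. The second has norm at most $\eta_j+\sqrt2\,\delta\|\hat\Pi-\Pi\|$. By Davis–Kahan, one iteration replaces $\delta$ by at most $3\eta_j+\delta/2\le0.1$. At the end, $\sin\angle(\hat q_j,q_j)\le6\eta_j+1/m$.

Finally, $\hat V\bar\Omega^{1/2}q_j=\sqrt{\bar\omega_j/n}\,\hat V\hat V^\top s_j$. With (8) and (9), and for suitable signs, this gives

$$\sum_j\big\|\hat s_j-\sqrt{\bar\omega_j/n}\,s_j\big\|^2\lesssim p\eta^2 .$$

The vectors $\sqrt{\bar\omega_j/n}\,s_j$ have norms bounded below, so $\ell(\hat S,S)\lesssim\eta^2$. Apart from (F2), the algorithm consists of linear algebra in dimension at most $\max(n,p^2)$.

**(b)** Let $\epsilon^2=c_0/m$, with $c_0$ small. For a sign matrix $\sigma\in\{\pm1\}^{p\times(n-p)}$, put

$$S_\sigma=\sqrt n\Big[\sqrt{1-\epsilon^2}\,I_p,\ \ \epsilon\sigma/\sqrt{n-p}\Big].$$

Draw $\sigma$ uniformly. Since $\mathbb E\|\sigma\|^2=O(n)$, the matrix $S_\sigma$ satisfies Assumption 2 with probability at least $0.99$.

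Given the $A_i$ and $\omega_i$, the signs are observed through independent Gaussian channels with signal-to-noise ratio at most $2\kappa c_0$. So any guess of a sign is wrong with probability at least $0.45$. It follows that at least a tenth of the guesses are wrong with probability at least $0.38$.

If $\sigma$ and $\sigma'$ differ in a fraction $f$ of their entries, then $\ell(S_\sigma,S_{\sigma'})\ge\epsilon^2f$. Indeed, two rows with the same index that differ in a fraction $f_j$ of their signs have cosine $1-2\epsilon^2f_j$. Rows with different indices have cosine at most $\epsilon^2$ in absolute value.

Guess $\sigma$ by the $S_\sigma$ closest to $\tilde S$. The triangle inequality gives $\ell(\tilde S,S_\sigma)\ge\epsilon^2/40$ with probability at least $0.38$. Hence this event has probability at least $1/3$ for some $\sigma$ such that $S_\sigma$ satisfies Assumption 2. ∎

### A.4 Proof of Proposition 1

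It suffices to treat a fixed $\omega$. After rotating rows and columns, $M$ is rectangular diagonal. Sign changes show that $\mathbb EP$ is diagonal. Permutations show that it has a common value $\pi_0$ on the zero columns of $M$, and such columns exist. It remains to prove that $\mathbb EP_{aa}>\mathbb EP_{bb}$ when column $a$ has mean $m_a\ne0$ and column $b$ has mean zero. The bound $\pi_0\le v/n$ then follows from $\operatorname{tr}P=v$.

Append $n-v-1$ independent standard Gaussian rows to $M+G$. The kernel of the new matrix is spanned by a unit vector $u$ that is uniform in the old kernel. Hence $\mathbb E(P_{aa}-P_{bb})=(n-v)\,\mathbb E(u_b^2-u_a^2)$.

Let $y_a,y_b$ be columns $a,b$ of the new matrix, and condition on the matrix $B$ of its other $n-2$ columns. Let $w\in\mathbb R^{n-1}$ be a unit normal to the range of $B$. Almost surely $w^\top m_a\ne0$. Write $(w^\top y_a,w^\top y_b)=r(\cos\phi,\sin\phi)$. Solving for the kernel gives

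$$u_b^2-u_a^2=\frac{\cos2\phi}{1+\|B^+(y_b\cos\phi-y_a\sin\phi)\|^2},$$

where $B^+$ is the pseudoinverse. Since $B^+w=0$, the vectors $B^+y_a$ and $B^+y_b$ are independent of $\phi$. So the conditional mean given $\phi$ is $\theta(\phi)\cos2\phi$, where

$$\theta(\phi)=\mathbb E\big[1+\|B^+(\varepsilon-m_a\sin\phi)\|^2\big]^{-1},\qquad\varepsilon\sim\mathcal N(0,I).$$

By Anderson's inequality [24], $\theta$ is a positive nonincreasing function of $|\sin\phi|$. The density of $\phi$ modulo $\pi$ is proportional to $\int_0^\infty re^{-r^2/2}\cosh(r\,w^\top m_a\cos\phi)\,dr$, which is strictly increasing in $|\cos\phi|$.

The product of $\theta$ and this density is therefore a strictly increasing function of $\cos2\phi$. Its integral against $\cos2\phi$ over $[0,\pi]$ is positive. ∎

### A.5 Lemmas

**Lemma 1.** *Let $M\in\mathbb R^{v\times n}$, let $G$ be standard Gaussian, and let $r=n-v\ge1$. With respect to the uniform law, the row space projector $P$ of $M+G$ has density*

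$$e^{-\frac12\operatorname{tr}M(I-P)M^\top}\,h_{v,r}(MPM^\top).$$

*Here $h_{v,r}(B)$ is an entire function of $\operatorname{tr}B,\dots,\operatorname{tr}B^v$, which defines it for complex square matrices of any size. It is positive on positive semidefinite $v\times v$ matrices, and $h_{v,r}(0)=1$. For $v\times v$ matrices, $h_{v,2}(B)=\sum_Jc_J\det B_J$ with $c_J=(v-|J|)!/v!$.*

*Proof.* By the linear Blaschke–Petkantschin formula [23, Theorem 7.2.1], Lebesgue measure on $v\times n$ matrices is proportional to $|\det Y|^r\,dY\,dP$. Here $dP$ is the uniform law, and $Y\in\mathbb R^{v\times v}$ holds the coordinates of the rows in an orthonormal basis of their span. Integrating the Gaussian density over $Y$ gives the formula, with

$$h_{v,r}(NN^\top)=\frac{\mathbb E|\det(N+G_0)|^r}{\mathbb E|\det G_0|^r},$$

where $N\in\mathbb R^{v\times v}$ and $G_0$ is standard Gaussian.

The right side is a Gaussian convolution, so it is entire in $N$. For real $N$ it depends only on the singular values. On diagonal matrices it is symmetric and even in each entry, so it is an entire function of the power sums of the squared entries.

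For $r=2$, expand $\det(N+G_0)$ in products of complementary minors. Distinct minors of $G_0$ are orthogonal in $L^2$, and a minor of size $k$ has second moment $k!$. The Cauchy–Binet formula then gives the stated expression. ∎

**Lemma 2.** *Let $v\ge2$, let $\rho$ be entire on $\mathbb C^v$, and put $J_\lambda(b)=\int e^{\lambda(w^\top b)^2}\rho(w)\,dw$, where the integral is over the real unit sphere. If $b^\top b\ne0$, there is $O\in SO(v,\mathbb C)$, locally continuous in $b$, such that $Oe_1=b/\sqrt{b^\top b}$ and*

$$J_\lambda(b)=\int e^{\lambda(b^\top b)w_1^2}\rho(Ow)\,dw .$$

*For every $\epsilon>0$, all $b$ and all $\lambda\ge0$, we have $|J_\lambda(b)|\le C_\epsilon e^{\lambda[(\operatorname{Re}b^\top b)_++\epsilon]}$. The constant is uniform over bounded sets of $b$ and locally uniformly bounded families of $\rho$.*

*Proof.* The group $SO(v,\mathbb C)$ acts transitively on $\{b:b^\top b=1\}$, and the action has local continuous sections. For entire $f$, the integral $\int f(Ow)\,dw$ is holomorphic in $O$ and constant on $SO(v,\mathbb R)$. It is therefore constant, which gives the formula.

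The bound follows when $|b^\top b|\ge\epsilon$, because $O$ can then be chosen in a compact set. Otherwise, apply the maximum principle to $\zeta\mapsto J_\lambda(b+\zeta e_1)$ on the set where $|(b+\zeta e_1)^\top(b+\zeta e_1)|\le\epsilon$. This set is bounded and contains $0$, and on its boundary the formula gives $|J_\lambda|\le C_\epsilon e^{\lambda\epsilon}$. ∎

**Lemma 3.** *Let $g$ be plurisubharmonic on $\mathbb C^p$ and positively homogeneous of degree one, with $0\le g(t)\le C\|\operatorname{Re}t\|$. Then $g(t)\le g(\operatorname{Re}t)$, and $g$ is convex on $\mathbb R^p$.*

*Proof.* Fix $\tau,\sigma\in\mathbb R^p$ and $\epsilon>0$. The function

$$f(\zeta)=g(\zeta\tau+\mathrm i\sigma)-(g(\tau)+\epsilon)\operatorname{Re}\zeta$$

is subharmonic, grows at most linearly, and vanishes on the imaginary axis. For real $\zeta>0$ we have $g(\zeta\tau+\mathrm i\sigma)=\zeta g(\tau+\mathrm i\sigma/\zeta)$. By upper semicontinuity, $f$ is bounded above on the positive real axis.

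The Phragmén–Lindelöf principle in the two quadrants shows that $f$ is bounded above on the right half-plane. Applied to the half-plane, it then gives $f\le0$. Taking $\zeta=1$ and $\epsilon\to0$ proves the inequality.

Thus $g(\tau)=\sup_\sigma g(\tau+\mathrm i\sigma)$, which is convex by the three lines theorem. ∎

**Lemma 4.** *Let $Y=M+G$, where $M$ is deterministic and $G$ is standard Gaussian.*

*(a) If $Y$ is $v\times N$ with $v\ge2$ and $N\ge6v$, then for an absolute constant $C$,*

$$\mathbb E\|(YY^\top)^{-1}\|^2\le\frac C{N^2},\qquad\big\|(N-v-1)\,\mathbb E(YY^\top)^{-1}-I\big\|\le\frac{C\|M\|^2}N .$$

*(b) If $Y$ is $v\times p$, put $W=Y^\top Y-vI$, $\Lambda=M^\top M$ and $B=\Lambda+\frac v2I$. Then $\mathbb EW=\Lambda$, and for symmetric $Z$,*

$$\mathbb E[WZW]=\Lambda Z\Lambda+ZB+BZ+\operatorname{tr}(Z)B+\operatorname{tr}(BZ)I .$$

*Proof.* (a) Rotate the columns so that the last $N'=N-v$ columns of $M$ vanish. Put $W_t=(tM+G)(tM+G)^\top$. For all $t$ we have $W_t\succeq G'G'^\top$, where $G'$ consists of these $N'$ columns of $G$. By [22, Proposition 10.4],

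$$\Pr\left(\|G'^+\|\ge\frac{e\sqrt{N'}}{N'-v+1}\,x\right)\le x^{-(N'-v+1)}\qquad(x\ge1).$$

This gives $\mathbb E\sup_t\|W_t^{-1}\|^2\le C/N^2$.

We have $\mathbb EW_0^{-1}=I/(N-v-1)$, and $\mathbb EW_t^{-1}$ is even in $t$. Moreover,

$$\partial_t^2W_t^{-1}=2W_t^{-1}\dot W_tW_t^{-1}\dot W_tW_t^{-1}-2W_t^{-1}MM^\top W_t^{-1}.$$

Since $\|W_t^{-1/2}\dot W_tW_t^{-1/2}\|\le2\|M\|\|W_t^{-1/2}\|$, this second derivative has norm at most $10\|M\|^2\|W_t^{-1}\|^2$. Taylor's formula concludes.

(b) Write $W=\Lambda+L_1+L_2$, with $L_1=M^\top G+G^\top M$ and $L_2=G^\top G-vI$. The entries of $L_1$ and $L_2$ are centered, and those of $L_1$ are uncorrelated with those of $L_2$. Wick's formula gives

$$\mathbb E[L_1ZL_1]=Z\Lambda+\Lambda Z+\operatorname{tr}(Z)\Lambda+\operatorname{tr}(\Lambda Z)I,\qquad\mathbb E[L_2ZL_2]=v\big(Z+\operatorname{tr}(Z)I\big).$$

Adding these terms to $\Lambda Z\Lambda$ gives the result. ∎
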